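# Projected Classical Shadows of Matrix Product Operator States Need $2^{\Theta(\sqrt n)}$ Clifford Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected classical shadow (PCS) method reconstructs a structured quantum state by projecting its classical shadow onto the set of admissible states. With Haar-random measurements, $O(n\log n)$ copies suffice for an $n$-qubit matrix product operator (MPO) state of fixed bond dimension. We ask how many copies the same estimator needs with random Clifford measurements, which are efficiently implementable and give snapshots with the same mean and variance. For every fixed bond dimension and every sufficiently small constant Frobenius error, the answer is $2^{\Theta(\sqrt n)}$. The underlying result is that the largest fidelity of a random stabilizer state with such an MPO state is $2^{-n+\Theta(\sqrt n)}$. Its proof rests on a structure theorem: the part of an MPO that correlates with stabilizer states can be described with linearly many bits. We also show that one layer of non-Clifford rotations before readout restores polynomial scaling, and that this layer must act on $\Omega(n/\log n)$ qubits.

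## I. Introduction

Quantum state tomography (QST) of a general state requires exponentially many copies. For MPO states, which model many one-dimensional systems, polynomially many suffice in the Frobenius norm [1, 2]. Qin, Lukens, Kirby and Zhu [3] obtained such a guarantee from a very simple estimator. They form the classical shadow (CS) [4] and, as in projected least squares [5], return the nearest admissible state. For Haar-random measurements and the exact projection, their bound is $O(nD^2\log n/\xi^2)$ copies at bond dimension $D$ and accuracy $\xi$.

Haar-random unitaries require exponentially large circuits, so shadow protocols normally use random Clifford unitaries. These form a 3-design [6], and hence reproduce the mean and variance of every linear function of a snapshot. Their tails are heavier [7]. For a list of observables, heavy tails are handled by a median of means, but PCS works with the plain average. Does the guarantee for PCS survive the change of measurement, and if not, what replaces it?

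Existing results do not decide this. The least-squares guarantees in the current version of Ref. [2] require a design of sufficiently high order or further conditions on the outcome distribution. The tail estimates of Helsen and Walter [7] concern a fixed observable. The closest geometric results concern product states. Ghosh, Hangleiter and Helsen [8] bound the fidelity of a random graph state with every product state by $2^{-n+\widetilde O(\sqrt n)}$. The vertex-minor results of Ascoli *et al.* [9] exhibit the scale $\sqrt n$ for products of Pauli eigenstates.

In this paper we show that Clifford PCS needs $2^{\Theta(\sqrt n)}$ copies for every fixed $D$. For the lower bound, we show that a single snapshot typically overlaps some wrong MPO state strongly enough to outweigh the signal. The upper bound is harder, because MPO states form a continuum and need not be close to stabilizer states. Moments combined with a net give only $2^{O(\sqrt{n\log n})}$. We reach the correct order by splitting an MPO into a part with a short description and a part with light tails.

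*Notation:* Logarithms are to base 2. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the spectral, trace and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. The constants $c,C$ are universal, while $C_D$ and $O_D(\cdot)$ may depend on $D$. Their values may change between occurrences. Throughout, $D$ is fixed and $n$ is sufficiently large.

## II. Classical Shadows with Clifford Measurements

*Measurements:* Let $V=e^{-\mathrm i\pi Y/8}$, which is a $T$ gate up to Clifford conjugation, and let $h=Ve_0$. Fix $0\le\tau\le n$. Each copy of $\rho^\star$ is measured in the basis formed by the columns of $U(V^{\otimes\tau}\otimes I)$, where $U$ is a fresh uniformly random Clifford unitary. The ordinary Clifford protocol is $\tau=0$. From the observed basis vectors $\phi_1,\dots,\phi_M$ we form
$$\rho_{\rm CS}=\frac1M\sum_{m=1}^M\big[(2^n+1)\phi_m\phi_m^\dagger-I\big].$$

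Let $\mu_\tau$ be the uniform distribution on the Clifford orbit of $h^{\otimes\tau}\otimes e_0^{\otimes(n-\tau)}$. This orbit contains all the basis vectors, since $Ve_1=-\mathrm iYh$. All $L^t$ norms refer to $\mu_\tau$. Define
$$Z_\sigma(\phi)=2^n\phi^\dagger\sigma\phi .$$
Each $\phi_m$ has density $Z_{\rho^\star}$ with respect to $\mu_\tau$. For every state $\sigma$,
$$\langle\rho_{\rm CS},\sigma\rangle+1=\frac{1+2^{-n}}M\sum_{m=1}^M Z_\sigma(\phi_m).\tag{1}$$
The 3-design property gives
$$\mathbb E\rho_{\rm CS}=\rho^\star,\qquad \|Z_{\rho^\star}\|_{L^2}^2\le2,\qquad \mathbb E Z_\sigma(\phi_m)^2\le6.\tag{2}$$

*Projection:* For a compact set $\mathbb X$ of states, the PCS estimator [3] is
$$\rho_{\rm PCS}\in\operatorname*{arg\,min}_{\sigma\in\mathbb X}\|\sigma-\rho_{\rm CS}\|_F .$$
We consider only this exact projection. Ties may be broken arbitrarily.

## III. Projected Classical Shadows with Clifford Measurements

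The quantity that governs PCS is the *peak* of a snapshot,
$$\Lambda_{\mathbb X}(\phi)=\max_{\sigma\in\mathbb X}Z_\sigma(\phi).$$
We call $\mathcal N\subseteq\mathbb X$ a *norming set* if $\max_{\mathbb X}|f|\le2\max_{\mathcal N}|f|$ for every linear functional $f$.

**Theorem 1.** *Suppose $\mathbb X$ has a norming set of size at most $2^H$, where $H\ge1$. For every $\rho^\star\in\mathbb X$ and $t\ge1$,*
$$\mathbb E\|\rho_{\rm PCS}-\rho^\star\|_F^2\le C\left(\sqrt{\frac HM}+8^{n/t}\|\Lambda_{\mathbb X}\|_{L^t}\frac HM+2^{-n}\right).$$

Appendix A contains the proof. To bound peaks we need moment estimates that improve away from stabilizer states. For a Hermitian operator on $q$ qubits, put
$$\kappa(\sigma)=2^{-q}\sum_P(\operatorname{tr}P\sigma)^4,$$
where $P$ runs over the Pauli strings. This quantity is multiplicative under tensor products and is at most 1 on states. For pure states, $-\log\kappa$ is the stabilizer Rényi entropy [10].

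**Theorem 2.** *Let $\sigma\succeq0$ with $\operatorname{tr}\sigma\le1$. Suppose $\min\{\kappa(\sigma),(3/4)^\tau\}\le2^{-s}$, where $0\le s\le n$. For every integer $1\le k\le n/4$,*
$$\|Z_\sigma\|_{L^t}\le Cn\,4^k,\qquad t=k+\lfloor s/16\rfloor .$$

The proof, in Appendix B, uses the Clifford commutant [11]. Bounds on individual commutant elements in terms of $\kappa$ appear in Ref. [12]. Here we need a power of $\kappa$ that grows with the complexity of the element.

### MPO states

The *bond dimension* of an operator on a chain is its largest operator Schmidt rank across a cut. Let $\mathbb X_D$ be the set of $n$-qubit states of bond dimension at most $D$. By Lemma 1 in Appendix F, it has a norming set with $H=O(nD^2\log n)$.

The following structure theorem shows that the factor $\log n$ is not needed for the part of an MPO that can produce heavy tails.

**Theorem 3.** *Fix $r$, let $b$ be sufficiently large, and put $\eta=b^{-1/30}$. There is a family $\mathcal U$ of at most $2^{C_rb}$ subspaces of $\mathbb C^{2^b}$, each of dimension at most $1/\eta$, with the following property. For every Hermitian $b$-qubit operator $O$ with bond dimension at most $r$ and $\|O\|_1\le1$, there is a matrix $Q$ with $\|Q\|\le1$ such that:*

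1. *the range of $I-Q$ lies in a member of $\mathcal U$;*
2. *$\psi^\dagger Q|O|Q^\dagger\psi\le\eta$ for every stabilizer state $\psi$.*

We prove this in Appendix C by greedily removing stabilizer states, a known procedure [13]. The content of the theorem is the size of $\mathcal U$. Up to $b^{1/30}$ states are removed, yet all of them together can be described with $O_r(b)$ bits.

**Theorem 4.** *(a) For every $\tau$ and for $t=\lceil\sqrt n\rceil$, we have $\|\Lambda_{\mathbb X_D}\|_{L^t}\le2^{C_D\sqrt n}$.*

*(b) If $\tau\le n/\log n$, then with $\mu_\tau$-probability $1-o(1)$,*
$$\log\Lambda_{\mathbb X_D}\ge k_\tau:=\left\lfloor\frac{n\log 2D}{27\,(\tau+\sqrt{n\log2D})}\right\rfloor .$$

Appendix D contains the proof. At $\tau=0$, the theorem says that the largest fidelity of a random stabilizer state with $\mathbb X_D$ is $2^{-n+\Theta(\sqrt n)}$ with high probability. The states constructed for (b) are pure, so the same holds for matrix product states of any fixed bond dimension.

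Let $M^\star_\tau(\xi)$ be the least $M_0$ such that PCS onto $\mathbb X_D$ has Frobenius error at most $\xi$ with probability at least $2/3$, for every $M\ge M_0$ and every $\rho^\star\in\mathbb X_D$. Our main result is the following.

**Theorem 5.** *For Clifford measurements and $n^{-2}\le\xi\le1/(100D)$,*
$$2^{\frac1{28}\sqrt{n\log 2D}}\le M^\star_0(\xi)\le2^{C_D\sqrt n}.$$

The proof is in Appendix E. We add three observations.

1. *The obstruction lies in the estimator.* With $O(H/\xi^4)$ of the same snapshots, a median of means [4] estimates $\langle\rho^\star,\sigma\rangle$ to within $\xi^2/8$ on a norming set. Any $\hat\rho\in\mathbb X_D$ that fits these estimates equally well satisfies $|\langle\hat\rho-\rho^\star,\sigma\rangle|\le\xi^2/2$ on $\mathbb X_D$. Taking $\sigma=\hat\rho$ and $\sigma=\rho^\star$ gives $\|\hat\rho-\rho^\star\|_F\le\xi$.

2. *A 3-design does not suffice for least squares over $\mathbb X_D$.* For a 2-design measurement, the squared residual of the outcome frequencies is an increasing affine function of $\|\sigma-\rho_{\rm CS}\|_F^2$. Constrained least squares therefore coincides with PCS, and stabilizer states form a 3-design.

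3. *The upper bound uses physicality.* If a Pauli string $P\neq I$ stabilizes $\phi$, then $O=2^{-n/2}P$ has bond dimension one, unit Frobenius norm and $Z_O(\phi)=2^{n/2}$. The Frobenius-normalized MPOs covered in Ref. [3] thus have exponentially large peaks. Our proof uses the trace-norm bound that positivity provides.

### One layer of non-Clifford rotations

**Theorem 6.** *For $0\le\tau\le n$, $n^{-2}\le\xi\le1/(100D)$ and $H=nD^2\log n$,*
$$\frac{n}{27(\tau+\sqrt n)}-C_D\log n\le\log M^\star_\tau(\xi)\le\frac{CH}{\tau+\sqrt H}.$$

This is also proved in Appendix E. Rotating every qubit gives $n^{O(D^2)}$ copies, whereas $\tau=o(n/\log n)$ leaves the cost superpolynomial. The upper bound is in the spirit of recent constructions of high-order designs from few non-Clifford gates [14], although here one fixed layer suffices. Table I collects the results.

**Table I.** Number of copies for the exact projection onto $\mathbb X_D$, at fixed $D$ and small constant accuracy.

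| Measurement | Copies |
|---|---|
| Haar [3] | $O(n\log n)$ |
| Clifford | $2^{\Theta(\sqrt n)}$ |
| Clifford with $\tau=n^\alpha$ rotations, $1/2<\alpha<1$ | $2^{\widetilde\Theta(n^{1-\alpha})}$ |
| Clifford with $n$ rotations | $n^{O(1)}$ |

## IV. Conclusion

Haar and Clifford snapshots have the same mean and variance, but their projections behave very differently. For MPO states, the number of copies rises from nearly linear to $2^{\Theta(\sqrt n)}$.

We have determined the order of the exponent in $n$, but not its dependence on $D$. The lower bound grows as $\sqrt{\log 2D}$, while our constant $C_D$ is exponential in a power of $D$. Theorem 6 also leaves a logarithmic gap in the exponent. We leave both gaps open.

## Appendix A: Proof of Theorem 1

Since $\rho_{\rm PCS}$ is at least as close to $\rho_{\rm CS}$ as $\rho^\star$ is,
$$\|\rho_{\rm PCS}-\rho^\star\|_F^2\le2\langle\rho_{\rm CS}-\rho^\star,\rho_{\rm PCS}-\rho^\star\rangle\le8\max_{\sigma\in\mathcal N}|\langle\rho_{\rm CS}-\rho^\star,\sigma\rangle| .$$
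By Eqs. (1) and (2), the last inner product is $1+2^{-n}$ times the centered empirical mean of $Z_\sigma$.

Put $B=8^{n/t}\|\Lambda_{\mathbb X}\|_{L^t}$, and split $Z_\sigma$ according to whether $\Lambda_{\mathbb X}\le B$. The first part lies in $[0,B]$ and has second moment at most 6. By Bernstein's inequality and a union bound, its expected maximal deviation is $O(\sqrt{H/M}+BH/M)$.

For the second part, Markov's inequality gives $\mu_\tau(\Lambda_{\mathbb X}>B)\le8^{-n}$. Both $\Lambda_{\mathbb X}$ and the density $Z_{\rho^\star}$ are at most $2^n$, so this part contributes $O(2^{-n})$. ∎

## Appendix B: Proof of Theorem 2

*Commutant expansion.* For large $n$ we have $3t+2\le n$. With $R(T)$ as in Lemma 2, put $a_T(\sigma)=\langle R(T),\sigma^{\otimes t}\rangle$ and
$$G_{TT'}=2^{-nt}\langle R(T),R(T')\rangle=2^{-n(t-\dim T\cap T')}.$$
At most $2^{3tj}$ codes $T'$ meet a given $T$ in codimension $j$. The off-diagonal row sums of $G$ are therefore at most $\sum_{j\ge1}4^{-j}=1/3$. Hence the absolute row and column sums of $G^{-1}$ are at most $3/2$.

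Let $\sigma_0$ be the projector onto $h^{\otimes\tau}\otimes e_0^{\otimes(n-\tau)}$, so that $\kappa(\sigma_0)=(3/4)^\tau$. Clifford averaging is the orthogonal projection onto the commutant. Thus
$$\|Z_\sigma\|_{L^t}^t=\sum_{T,T'}\overline{a_T(\sigma)}\,(G^{-1})_{TT'}\,a_{T'}(\sigma_0).$$
It now suffices to prove two bounds for an arbitrary $\sigma\succeq0$ of trace at most 1. The first is $|a_T(\sigma)|\le1$. The second is
$$\sum_T|a_T(\sigma)|\le(Ct4^k)^t\qquad\text{whenever }\kappa(\sigma)\le2^{-s}.\tag{3}$$

*Reduction to vectors.* Diagonalize $\sigma=\sum_i\lambda_iu_iu_i^\dagger$, and put $g=\sum_i\varepsilon_i\sqrt{\lambda_i}\,u_i$ with independent uniform signs $\varepsilon_i$. Then $\|g\|\le1$ and $\mathbb Egg^\dagger=\sigma$.

The number $g^\dagger Pg$ is a real quadratic polynomial in the signs. Its second moment is at most $(\operatorname{tr}P\sigma)^2+2\operatorname{tr}(P\sigma P\sigma)$. By Bonami's inequality, its fourth moment is at most 81 times the square of its second moment. Parseval's identity gives $\sum_P(\operatorname{tr}P\sigma P\sigma)^2=\sum_P(\operatorname{tr}P\sigma)^4$. Consequently
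$$\mathbb E\kappa(gg^\dagger)\le729\,\kappa(\sigma).\tag{4}$$

*A single code.* After reordering its $2t$ coordinates, a self-dual code has the form $T=\{(x,Ax):x\in\mathbb F_2^t\}$ with $A^\top A=I$. Fix such a form for each $T$. Let $j=j(T)$ be the largest size of a row set $J$ for which there are disjoint column sets $I_1,I_2$ with both $A_{J,I_1}$ and $A_{J,I_2}$ invertible. Then $0\le j\le t/2$.

Replace the $t$ copies of $\sigma$ by independent copies of $gg^\dagger$. Then $a_T(\sigma)$ is the expectation of
$$a=(f_1'\otimes\dots\otimes f_t')^\dagger\,U_A\,(f_1\otimes\dots\otimes f_t),$$
where $U_A$ is the permutation unitary $x\mapsto Ax$ on $t$ registers. Each copy of $g$ occurs twice among the $f_i$ and $f_i'$, possibly conjugated. In particular $|a|\le1$, which is the first required bound.

Let $\omega$ be the marginal of $U_A(f_1\otimes\dots\otimes f_t)$ on the registers in $J$. Then $|a|^4\le\|\omega\|^2\le\operatorname{tr}\omega^2$. Label Pauli strings by $\mathbb F_2^{2n}$, and put $c_i(v)=|f_i^\dagger P_vf_i|\le1$. Since $A^{-1}=A^\top$, conjugation by $U_A^\dagger$ acts on tuples of labels as $A^\top$. Therefore
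$$\operatorname{tr}\omega^2=2^{-nj}\sum_{v\in(\mathbb F_2^{2n})^J}\prod_{i=1}^tc_i\big((A_J^\top v)_i\big)^2\le\prod_{i\in I_1\cup I_2}\kappa(f_if_i^\dagger)^{1/2}.$$
For the inequality, drop the factors outside $I_1\cup I_2$ and apply Cauchy–Schwarz between $I_1$ and $I_2$. Then change variables in each sum, using invertibility. Jensen's inequality and Eq. (4) now give
$$|a_T(\sigma)|\le(729\,\kappa(\sigma))^{j(T)/4}.$$

*Counting codes.* Take a row of $A$ outside $J$. For $p=1,2$, add rows from $J$ to it so that it vanishes on $I_p$. If both resulting vectors had at least two nonzero entries outside $I_1\cup I_2$, we could add this row to $J$ and distinct columns to $I_1$ and $I_2$. This would contradict maximality.

Every such row is therefore the sum of a combination of rows in $J$, a vector supported on $I_1\cup I_2$, and a vector of weight at most one. There are at most $16^t$ choices for the coordinate split, $J$ and $I_1\cup I_2$. There are at most $2^{jt}$ choices for the rows in $J$, and at most $2^{3j}(t+1)$ for each other row. Hence
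$$\sum_T|a_T(\sigma)|\le(16(t+1))^t\sum_{j\le t/2}\big(6\cdot2^{4t-s/4}\big)^j.$$
Since $4t-s/4\le4k$, this proves Eq. (3). ∎

## Appendix C: Proof of Theorem 3

In this appendix, a *code* is a stabilizer code space, and its *state* is its normalized projector. Marginals of stabilizer states are code states. A code with $q$ logical qubits has at most $2^{3q^2}$ subcodes, because a subcode is specified by at most $q$ signed logical Pauli operators.

Divide the chain into $J=O(b^{2/3})$ consecutive windows of length at most $\ell=\lceil b^{1/3}\rceil$. For a stabilizer state $\psi$, let $\mathcal C_j(\psi)$ be the support of its marginal on window $j$.

**Step 1: Greedy removal.** Put $Q_0=I$ and $\sigma_i=Q_i|O|Q_i^\dagger$. Let $\psi_{i+1}$ maximize $\psi^\dagger\sigma_i\psi$ over all stabilizer states. If the maximum is at most $\eta$, stop and set $Q=Q_i$. Otherwise set $Q_{i+1}=(I-\psi_{i+1}\psi_{i+1}^\dagger)Q_i$.

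Each step lowers $\operatorname{tr}\sigma_i$ by more than $\eta$, so there are $N\le1/\eta$ steps. The range of $I-Q$ lies in the span of $\psi_1,\dots,\psi_N$. It remains to count the sequences that can arise.

Fix $i<N$ and write $\psi=\psi_{i+1}$. We call $O^2,\psi_1\psi_1^\dagger,\dots,\psi_i\psi_i^\dagger$ the *sources*. Their sum $\Omega$ has trace at most $1/\eta$. We have
$$Q_i|O|^{1/2}=|O|^{1/2}-\sum_{p\le i}\psi_pv_p^\dagger,\qquad\sum_p\|v_p\|^2\le1,$$
because $\|v_p\|^2$ is the trace lost at step $p$. For every unit vector $x$ it follows that
$$x^\dagger\sigma_ix\le\min\Big\{1,\ 2x^\dagger|O|x+2\sum_{p\le i}|x^\dagger\psi_p|^2\Big\}\le4\sqrt{x^\dagger\Omega x}.\tag{5}$$

In particular, some source $\omega$ has $\psi^\dagger\omega\psi\ge\eta^3/16$. Suppose $\psi$ has entanglement $e$ across a cut at which $\omega$ has operator Schmidt rank $R$. The nonzero operator Schmidt coefficients of $\psi\psi^\dagger$ all equal $2^{-e}$, and $\|\omega\|_F\le1$. Hence $\psi^\dagger\omega\psi\le\sqrt R\,2^{-e}$. By induction, every $\psi_p$ has entanglement at most
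$$\log r+N\log(16/\eta^3)\le a:=\lceil\eta^{-2}\rceil$$
across every cut. Each $\mathcal C_j(\psi_p)$ therefore has at most $2a$ logical qubits.

**Step 2: A list for each window.** Let $\mathcal V_j$ be the local space of $O^2$ on window $j$, as defined in Lemma 3. It has dimension at most $r^4$, and its elements have bond dimension at most $r^4$. Let $\mathcal L_j$ be the list of codes whose states lie within $1/4$, in trace norm, of a state in $\mathcal V_j$.

Distinct code states are at distance at least 1, since some Pauli expectation differs by at least 1. The approximating states are thus $1/2$-separated. A volume bound gives $|\mathcal L_j|\le w:=5^{r^4}$.

We claim that, as $O$ varies, only $2^{O_r(\ell)}$ codes can appear in such a list. Regard the unsigned stabilizer group of a listed code as a set of words over $\{I,X,Y,Z\}$, and fix a cut inside the window. The nonempty sets of completions of prefixes are cosets of one subgroup, so they are equal or disjoint. Choose one word $P_\alpha\otimes P'_\alpha$ for each coset. The expectations of $P_\alpha\otimes P'_\beta$ in the code state form a diagonal matrix of signs.

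For the approximating state, the corresponding matrix has rank at most $r^4$ and entries in $[-1,1]$. Its rows are $1/2$-separated in the maximum norm, so there are at most $w$ cosets. The group is therefore recognized by a layered automaton with at most $w+1$ states per layer. There are $2^{O_r(\ell)}$ such automata and at most $2^\ell$ choices of signs, which proves the claim.

Consequently the tuple $(\mathcal L_1,\dots,\mathcal L_J)$ takes at most $2^{O_r(b)}$ values.

**Step 3: Exceptional windows.** The vectors $P\psi$, indexed by the syndrome of the Pauli operator $P$, form an orthonormal basis up to phases. For a set $S$ of syndromes, let $\Pi[S]$ project onto the corresponding basis vectors.

Let $S_j$, $S_{<j}$ and $S_{>j}$ be the groups of syndromes of Pauli operators supported on window $j$, on the earlier windows, and on the later windows. Put
$$K_j=S_j\cap S_{<j}\cap S_{>j}.$$
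A syndrome can lie in $S_j\setminus K_j$ only if $j$ is the first or the last window that produces it. Hence
$$\sum_j\operatorname{tr}\big(\Omega\,\Pi[S_j\setminus K_j]\big)\le2/\eta .$$
Call window $j$ *exceptional* if its term exceeds $\eta^3$. There are at most $2\eta^{-4}$ exceptional windows.

**Step 4: Sectors of a non-exceptional window.** Fix a non-exceptional $j$. Any two Pauli operators on this window with syndromes in $K_j$ commute. Indeed, one extends to a stabilizer of $\psi$ using only earlier windows, and the other using only later windows. These two stabilizers commute and overlap only on window $j$.

Choose $P_1,\dots,P_d$ on window $j$ whose syndromes form a basis of $K_j$. Define the *sectors*
$$\chi_z=2^{d/2}\prod_{p=1}^d\frac{I+(-1)^{z_p}P_p}2\,\psi,\qquad z\in\mathbb F_2^d.$$
They are orthonormal stabilizer states that span the range of $\Pi[K_j]$, and $\psi=2^{-d/2}\sum_z\chi_z$.

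Let $E_z$ project onto $\{A\chi_z:A\text{ acts on window }j\}$. Equivalently, $E_z$ is the support projector of the marginal of $\chi_z$ outside the window, tensored with the identity on the window. We have $E_z\preceq\Pi[S_j]$. The $E_z$ are mutually orthogonal, because $z$ can also be read from Pauli operators on earlier windows. Therefore
$$\sum_z\operatorname{tr}\big(\Omega(E_z-\chi_z\chi_z^\dagger)\big)\le\eta^3.\tag{6}$$

Call $z$ *good* if some source $\omega$ satisfies
$$\operatorname{tr}\big(\omega(E_z-\chi_z\chi_z^\dagger)\big)<\tfrac1{64}\,\chi_z^\dagger\omega\chi_z .$$
In that case $E_z\omega E_z/\operatorname{tr}(E_z\omega)$ has fidelity above $64/65$ with $\chi_z$. It is thus within $1/4$ of $\chi_z\chi_z^\dagger$ in trace norm, and the same is true of the marginals on window $j$. There are two cases.

- If $\omega=O^2$, then $\mathcal C_j(\chi_z)\in\mathcal L_j$.
- If $\omega=\psi_p\psi_p^\dagger$, every stabilizer of $\mathcal C_j(\psi_p)$ has expectation at least $3/4$ in $\chi_z$, and hence expectation 1. Thus $\mathcal C_j(\chi_z)$ is a subcode of $\mathcal C_j(\psi_p)$.

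Given the lists and $\psi_1,\dots,\psi_i$, the code of a good sector therefore has at most $w+N2^{12a^2}$ possible values.

**Step 5: The good sectors determine $\mathcal C_j(\psi)$.** By Eq. (6), the sum of $\chi_z^\dagger\Omega\chi_z$ over the sectors that are not good is at most $64\eta^3$. By Eq. (5), every unit vector $x$ in their span satisfies
$$x^\dagger\sigma_ix\le32\eta^{3/2}\le\eta/100.$$
Since $F:=\psi^\dagger\sigma_i\psi>\eta$, some sector is good.

Suppose all good $z$ lie in an affine hyperplane. Splitting the sectors along this hyperplane gives $\psi=(\psi_++\psi_-)/\sqrt2$. Both $\psi_\pm$ are stabilizer states, and $\psi_-$ involves no good sector. The maximality of $\psi$ then yields
$$\sqrt F=\|\sigma_i^{1/2}\psi\|\le\frac{\sqrt F+\sqrt F/10}{\sqrt2},$$
which is false. Hence some $d+1$ good sectors affinely span $\mathbb F_2^d$. Moreover $d\le2a$, because the $2^d$ orthogonal outside supports lie in that of $\psi$, whose dimension is at most $2^{2a}$.

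All sectors have the same unsigned stabilizer group, and the sign of each element is an affine function of $z$. A signed Pauli operator on window $j$ that stabilizes these $d+1$ sectors therefore stabilizes every sector, and hence $\psi$. Conversely, a stabilizer of $\psi$ on window $j$ has syndrome $0\in K_j$. It commutes with $P_1,\dots,P_d$, so it stabilizes every sector. Thus the codes of at most $2a+1$ good sectors determine $\mathcal C_j(\psi)$.

**Step 6: Counting.** Given the lists and $\psi_1,\dots,\psi_i$, we describe $\psi$ as follows.

- The set of exceptional windows costs $J$ bits.
- The code $\mathcal C_j(\psi)$ costs $3\ell^2$ bits on an exceptional window. By Steps 4 and 5, it costs $O_r(a^3)$ bits on any other window.
- The support of $\psi$ on the first $j$ windows is a subcode of its support on the first $j-1$ windows tensored with $\mathcal C_j(\psi)$. The latter code has at most $3a$ logical qubits, so each successive support costs $27a^2$ bits. The last support is the line spanned by $\psi$.

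Over all $N$ steps, the cost is
$$O_r\big(\eta^{-1}(\eta^{-4}\ell^2+a^3J)\big)=O_r(b^{9/10})$$
bits. Adding the $O_r(b)$ bits for the lists completes the proof. ∎

## Appendix D: Proof of Theorem 4

### Upper bound

*Cutting the chain.* Put $b=\lceil\sqrt n\rceil$, and divide the chain into $B\le\sqrt n$ blocks with lengths between $b$ and $2b$. A state $\sigma\in\mathbb X_D$ lies in the tensor product of its local spaces on these blocks (Lemma 3).

In each local space, choose an Auerbach basis $\{O_{j,\alpha}\}$ for the trace norm. By the Hahn–Banach theorem, the dual functionals are represented by Hermitian matrices $Y_{j,\alpha}$ of spectral norm 1. Then
$$\sigma=\sum_{\alpha_1,\dots,\alpha_B}\operatorname{tr}\Big(\sigma\bigotimes_jY_{j,\alpha_j}\Big)\bigotimes_jO_{j,\alpha_j}.$$
There are at most $D^{2B}$ terms, and each coefficient has modulus at most 1.

On each block, Lemma 1 gives a norming set $\mathcal N$ for the Hermitian operators of bond dimension at most $D^2$ and trace norm at most 1. It satisfies $\log|\mathcal N|=O_D(b\log b)$. Replacing one factor at a time, and using $|\bigotimes_jO_j|=\bigotimes_j|O_j|$, we obtain
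$$\Lambda_{\mathbb X_D}\le(2D^2)^B\max_{O_j\in\mathcal N}Z_{|O_1|\otimes\dots\otimes|O_B|}.$$

*Splitting each block.* Apply Theorem 3 with $r=D^2$, and let $\mathcal N_1=\{Q|O|Q^\dagger:O\in\mathcal N\}$. Let $\mathcal N_0$ consist of the projectors $uu^\dagger$, where $u$ runs over $1/2$-nets of the unit spheres of the subspaces in $\mathcal U$. Then
$$\log|\mathcal N_0|=O_D(b),\qquad\log|\mathcal N_1|=O_D(b\log b).$$

We have
$$|O|\preceq2Q|O|Q^\dagger+2(I-Q)|O|(I-Q)^\dagger .$$
The operator $(I-Q)|O|(I-Q)^\dagger$ has trace at most 4 and is supported on a member of $\mathcal U$. For $A\succeq0$, passing from a unit sphere to a $1/2$-net loses at most a factor 4 in $\max u^\dagger Au$. Hence
$$\operatorname{tr}(A|O|)\le34\max_{\sigma'\in\mathcal N_0\cup\mathcal N_1}\operatorname{tr}(A\sigma').$$
Applying this to each block in turn gives
$$\Lambda_{\mathbb X_D}\le(68D^2)^B\max_{\sigma_j\in\mathcal N_0\cup\mathcal N_1}Z_{\sigma_1\otimes\dots\otimes\sigma_B}.\tag{7}$$

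*The remainders have small $\kappa$.* Let $\sigma'\in\mathcal N_1$. An eigenvector $u$ with eigenvalue at least $\sqrt\eta$ has fidelity at most $\sqrt\eta$ with every stabilizer state. By Lemma 4, $\kappa(uu^\dagger)\le C\eta^c$. The part $\sigma''$ of $\sigma'$ with smaller eigenvalues satisfies $\kappa(\sigma'')\le\|\sigma''\|_F^2\le\sqrt\eta$. Since $\kappa^{1/4}$ is a norm, we conclude that $\kappa(\sigma')\le b^{-c}$.

*Union bound.* Consider the products in Eq. (7) with exactly $i$ factors from $\mathcal N_1$. Each has $\kappa\le2^{-s_i}$, where $s_i=ci\log b\le n$. Put $t_i=b+\lfloor s_i/16\rfloor$. The logarithm of the number of these products is
$$O_D(n+ib\log b)=O_D(b\,t_i).$$
By Theorem 2 with $k=b$, the maximum of $Z$ over them has $L^{t_i}$ norm at most $2^{O_D(b)}\cdot Cn4^b$. Since $t_i\ge b$, the same bound holds in $L^b$. Summing over $0\le i\le B$ and using Eq. (7) proves (a).

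### Lower bound

Write $k=k_\tau$. Then $k\to\infty$ and $k+\tau=o(n)$. Identify unsigned Pauli strings with the symplectic space $\mathbb F_2^{2n}$. A vector $\phi\sim\mu_\tau$ is a joint eigenvector of a uniformly random isotropic subspace $S$ of dimension $n-\tau$.

*A family of bases.* Put $w=2\lfloor\log_4D\rfloor+1\ge\frac13\log2D$. Consider the Lagrangian subspaces that are direct sums over consecutive groups of $w$ qubits, with a fixed choice on any leftover qubits. Their joint eigenvectors are products of states on at most $w$ qubits, so they define states in $\mathbb X_D$.

Each group allows $\prod_{i=1}^w(2^i+1)\ge2^{w(w+1)/2}$ choices. Put $a=\lceil\log n\rceil$ and $\Delta=4k+\tau+a=o(n)$. Greedily selecting subspaces that differ pairwise in at least $\Delta$ groups loses only a factor $2^{o(n)}$. We obtain a family $\mathcal L$ with
$$\log|\mathcal L|\ge nw/3\ge3k(k+\tau),\qquad\dim(L\cap L')\le n-\Delta\quad(L\ne L').$$

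If $\dim(S\cap L)\ge k$, then $\phi$ is supported on at most $2^{n-k}$ vectors of the eigenbasis of $L$. In that case $\Lambda_{\mathbb X_D}(\phi)\ge2^k$. We show that such an $L$ exists with high probability.

*First moment.* A fixed isotropic subspace of dimension $j\le2k$ lies in $S$ with probability
$$\pi_j=\prod_{i<j}\frac{2^{n-\tau}-2^i}{2^{2n-i}-2^i}=(1+o(1))\,2^{-j(n+\tau)+j(j-1)/2}.$$
Let $N_L$ count the linearly independent ordered $k$-tuples in $S\cap L$. Its mean is
$$\nu=(1+o(1))\,2^{-k\tau+k(k-1)/2}.$$

*Second moment.* Let $L\neq L'$, and consider tuples spanning $G\subseteq L$ and $G'\subseteq L'$. Put $v=\dim(G\cap L')$ and $u=\dim(G\cap G')\le v$. The pair contributes only if $G'\subseteq L'\cap G^\perp$, and this space has dimension $n-k+v$.

View each tuple as a linear map from $\mathbb F_2^k$. The first sends a $v$-dimensional subspace into $L\cap L'$, which leaves at most $2^{kv+nk-\Delta v}$ choices. The second sends a $u$-dimensional subspace into $G\cap L'$, which leaves at most $2^{ku+(n-k+v)k-(n-k)u}$ choices. After multiplying by $\pi_{2k-u}$, the contribution is at most
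$$(1+o(1))\,\nu^2\,2^{v(2k-\Delta)+u(2k+\tau)}\le(1+o(1))\,\nu^2\,2^{-av}.$$
Summing over $0\le u\le v$ gives $\mathbb EN_LN_{L'}\le(1+o(1))\nu^2$.

*Truncation.* Put $N_L'=N_L\mathbf 1\{\dim(S\cap L)\le2k\}$, so that $N_L'\le2^{2k^2}$. Conditionally on $G\subseteq S$, the expected size of $(S\cap L)/G$ is at most $1+2^{n-k}\pi_{k+1}/\pi_k\le3$. Markov's inequality gives $\mathbb EN_L'\ge(1-3\cdot2^{-k})\nu$. Therefore
$$\frac{\operatorname{Var}\sum_LN_L'}{(\mathbb E\sum_LN_L')^2}\le o(1)+\frac{2\cdot2^{2k^2}}{|\mathcal L|\,\nu}=o(1).$$
Chebyshev's inequality proves (b). ∎

## Appendix E: Proofs of Theorems 5 and 6

### Upper bounds

For Theorem 5, insert Theorem 4(a) and Lemma 1 into Theorem 1, and apply Markov's inequality.

For Theorem 6, put $k=\lceil H/(\tau+\sqrt H)\rceil$ and $s=0.4\tau$. The order $t=k+\lfloor\tau/40\rfloor$ in Theorem 2 is at least $c(\tau+\sqrt H)$. A union bound over a norming set gives
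$$8^{n/t}\|\Lambda_{\mathbb X_D}\|_{L^t}\le2^{CH/t}\cdot Cn4^k\le2^{Ck},$$
where we used $k\ge c\log n$. Theorem 1 gives the claim.

### Lower bounds

We may assume $\tau\le n/\log n$, since otherwise the lower bound in Theorem 6 is trivial. We choose a ground truth that uses the full bond dimension, and show that all nearby states in $\mathbb X_D$ have small peaks.

Put $q=\lceil\log D\rceil$ and $\theta=hh^\dagger$. Let $E_1,\dots,E_D$ be distinct computational basis projectors on $q$ qubits. Define
$$\rho^\star=\frac1D\sum_{\alpha=1}^DE_\alpha\otimes\theta^{\otimes(n-2q)}\otimes E_\alpha,\qquad
\mathbb X'=\Big\{\sigma\in\mathbb X_D:\|\sigma-\rho^\star\|_F\le\frac1{100D}\Big\}.$$

*Every $\sigma\in\mathbb X'$ has $\kappa(\sigma)\le2^{-n/5}$.* For $q\le i\le n-q$, put $L_i^\alpha=E_\alpha\otimes\theta^{\otimes(i-q)}$ and $R_i^\beta=\theta^{\otimes(n-q-i)}\otimes E_\beta$. Both families are orthonormal. Define $D\times D$ matrices by
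$$G_i(\alpha,\beta)=D\operatorname{tr}\big[\sigma(L_i^\alpha\otimes R_i^\beta)\big],\qquad
K_i^P(\alpha,\beta)=D\operatorname{tr}\big[\sigma(L_{i-1}^\alpha\otimes P\otimes R_i^\beta)\big],$$
where $P$ is a single-qubit Pauli matrix and $i>q$ in the second definition. Comparison with $\rho^\star$ gives
$$\|G_i-I\|\le0.01,\qquad\|K_i^P-\operatorname{tr}(\theta P)I\|\le0.01\sqrt2.$$

For an operator $A$ on the first $i$ qubits, let $x_i(A)$ be the row vector with entries $\operatorname{tr}[\sigma(A\otimes R_i^\beta)]$. The rank of $\sigma$ across this cut is at most $D$, and $G_i$ is invertible. Hence, for every $A'$ on the remaining qubits,
$$\operatorname{tr}[\sigma(A\otimes A')]=x_i(A)\,G_i^{-1}\big(D\operatorname{tr}[\sigma(L_i^\alpha\otimes A')]\big)_\alpha .$$
In particular, $x_i(A\otimes P)=x_{i-1}(A)G_{i-1}^{-1}K_i^P$. Iterating yields
$$|\operatorname{tr}[\sigma(P_1\otimes\dots\otimes P_n)]|\le2D^2\prod_{i=q+1}^{n-q}\frac{|\operatorname{tr}\theta P_i|+0.01\sqrt2}{0.99}.$$
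The four values of $|\operatorname{tr}\theta P|$ are $1,2^{-1/2},2^{-1/2},0$. Half the sum of the fourth powers of the corresponding factors is less than $0.84$. Thus $\kappa(\sigma)=O_D(0.84^n)\le2^{-n/5}$.

*The projection leaves $\mathbb X'$.* Apply Lemma 1 to $\mathbb X'$, and apply Theorem 2 with $k=1$ and $s=n/5$ to each element of the norming set. This gives $\|\Lambda_{\mathbb X'}\|_{L^2}\le n^{O_D(1)}$.

Put $F(\sigma)=\langle\rho_{\rm CS},\sigma\rangle+1$. By Eqs. (1) and (2), Cauchy–Schwarz and Markov's inequality, with probability $1-o(1)$,
$$\max_{\mathbb X'}F\le n^{C_D}.$$
By Eq. (2), an event of $\mu_\tau$-probability $o(1)$ also has probability $o(1)$ for $\phi_1$. All terms in Eq. (1) are nonnegative. Theorem 4(b) therefore gives, with probability $1-o(1)$,
$$\max_{\mathbb X_D}F\ge2^{k_\tau}/M.$$

The projection maximizes $2F(\sigma)-\|\sigma\|_F^2$, so $F(\rho_{\rm PCS})\ge\max_{\mathbb X_D}F-1/2$. If $M\le2^{k_\tau}/(2n^{C_D})$, it follows that $\rho_{\rm PCS}\notin\mathbb X'$ with probability $1-o(1)$. Hence
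$$\log M_\tau^\star(\xi)\ge k_\tau-O_D(\log n),$$
which implies both lower bounds. ∎

## Appendix F: Auxiliary Materials

The first lemma is a standard tensor-power argument; compare Ref. [15].

**Lemma 1.** *Every compact set of $q$-qubit operators of bond dimension at most $r$ has a norming set of size $2^{O(qr^2\log(2qr))}$.*

*Proof.* For linear $f$, the function $f^p$ is a homogeneous polynomial of degree $p$ in each of the $q$ MPO cores. Each core has at most $4r^2$ entries. On the given set, these functions therefore span a space of dimension $K\le(p+1)^{4qr^2}$.

Choose $K$ points $\sigma_i$ of the set that maximize the modulus of the evaluation determinant of a basis. Cramer's rule gives $|f(\sigma)|^p\le\sum_i|f(\sigma_i)|^p$ for every $\sigma$ in the set. It remains to take $p=O(qr^2\log(2qr))$ with $K\le2^p$. ∎

**Lemma 2** ([11, Theorem 4.3]). *For $n\ge t-1$, the commutant of $\{U^{\otimes t}:U\text{ Clifford}\}$ has a basis consisting of the operators*
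$$R(T)=\Big(\sum_{(x,y)\in T}e_xe_y^\dagger\Big)^{\otimes n}.$$
*Here $T$ runs over the $t$-dimensional subspaces of $\mathbb F_2^{2t}$ that contain the all-ones vector and whose elements $(x,y)$ have Hamming weights $|x|\equiv|y|\pmod4$. In particular, every such $T$ is a self-dual binary code.*

**Lemma 3.** *Let $\omega$ be Hermitian with bond dimension at most $r$. For an interval $W$, define its local space*
$$\mathcal V=\{\operatorname{tr}_{W^c}(\omega Y):Y\text{ is Hermitian and acts outside }W\}.$$
*Then $\mathcal V$ has real dimension at most $r^2$, and its elements have bond dimension at most $r^2$. For any partition into intervals, $\omega$ lies in the tensor product of the local spaces.*

*Proof.* Every element of $\mathcal V$ is a combination of the at most $r^2$ operators obtained by fixing the two bond indices at the ends of $W$. Across a cut inside $W$, such a combination is a sum of products indexed by the left bond and the cut bond. For the last claim, expand $\omega$ in Pauli strings outside each interval. ∎

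**Lemma 4** ([16], based on [17]). *There are universal constants $c,C>0$ such that every unit vector $u$ satisfies*
$$\max_{\psi\ \mathrm{stabilizer}}|\psi^\dagger u|^2\ge c\,\kappa(uu^\dagger)^C.$$

## References

[1] Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu, Quantum state tomography for matrix product density operators, arXiv:2306.09432.

[2] Z. Qin, C. Jameson, A. Goldar, M. B. Wakin, Z. Gong and Z. Zhu, Sample-efficient quantum state tomography for structured quantum states in one dimension, arXiv:2410.02583.

[3] Z. Qin, J. M. Lukens, B. T. Kirby and Z. Zhu, Enhancing quantum state reconstruction with structured classical shadows, arXiv:2501.03144.

[4] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[5] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A **53**, 204001 (2020).

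[6] Z. Webb, The Clifford group forms a unitary 3-design, Quantum Inf. Comput. **16**, 1379 (2016); H. Zhu, Multiqubit Clifford groups are unitary 3-designs, Phys. Rev. A **96**, 062336 (2017).

[7] J. Helsen and M. Walter, Thrifty shadow estimation: reusing quantum circuits and bounding tails, Phys. Rev. Lett. **131**, 240602 (2023).

[8] S. Ghosh, D. Hangleiter and J. Helsen, Random regular graph states are complex at almost any depth, arXiv:2412.07058.

[9] R. Ascoli, B. Frederickson, S. Frederickson, C. McFarland and L. Post, Almost all graphs are vertex-minor universal, arXiv:2602.09049.

[10] L. Leone, S. F. E. Oliviero and A. Hamma, Stabilizer Rényi entropy, Phys. Rev. Lett. **128**, 050402 (2022).

[11] D. Gross, S. Nezami and M. Walter, Schur–Weyl duality for the Clifford group with applications, Commun. Math. Phys. **385**, 1325 (2021).

[12] L. Bittel and L. Leone, Operational interpretation of the stabilizer entropy, arXiv preprint (2025).

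[13] S. Arunachalam and A. Dutt, Learning stabilizer structure of quantum states, arXiv preprint (2025).

[14] G. Liu and J. Helsen, (Almost) quadruply optimal unitary designs in 1D, arXiv:2608.18650. See also *Unitary designs with optimal non-Clifford resources and depth*, arXiv:2612.37065.

[15] A. Barvinok, Thrifty approximations of convex bodies by polytopes, Int. Math. Res. Not. **2014**, 4341 (2014).

[16] S. Arunachalam, S. Bravyi and A. Dutt, A note on polynomial-time tolerant testing stabilizer states, arXiv:2410.22220; Z. Bao, P. van Dordrecht and J. Helsen, Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation, arXiv:2410.21811; S. Mehraban and M. Tahmasbi, Improved bounds for testing low stabilizer complexity states, arXiv:2410.24202.

[17] W. T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, Ann. of Math. **201**, 515 (2025).
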